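# Coupling and Saturation Thresholds for Non-Negative Consensus of Diffusively Coupled Positive Agents Pinned at One Node

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how much coupling and actuator authority one pinned node needs to bring nonlinear positive agents to consensus without any state becoming negative. The $N$ agents are $\beta$-Lipschitz and are coupled through their full states, with strength $c$, over a strongly connected digraph. They share a leader trajectory with components at least $1$ and start within distance $\varepsilon$ of it. Only the pinned node is measured and actuated, through a known nonlinearity saturating at $\bar u$. For worst-case agents, every controller needs
$$c\lambda_g>\frac{\beta\varepsilon}{1+\varepsilon},\qquad \mu_1\bar u>\beta\varepsilon ,$$
where $\lambda_g$ is the smallest grounded Laplacian eigenvalue and $\mu_1$ is the stationary weight of the pinned node. Conversely, a model-free controller succeeds when both inequalities hold with any fixed relative margin, provided that $c/\beta$ exceeds a multiple of the mixing time, the multiple depending on the margin and on $\varepsilon$. Proportional pinning needs $c\lambda_g>\beta$ for every $\varepsilon$. For $\varepsilon\to0$ we find the exact threshold on every strongly connected digraph, for known and possibly non-identical agents of dimension at least $N$. On random $\Delta$-regular graphs, and already for such agents of dimension four, this threshold is $(2/\pi+o(1))\,\beta\log_{\Delta-1}N/(\Delta-2)$, and the least coupling has order $\beta(\log N+\varepsilon N)$ uniformly in $0<\varepsilon\le1$.

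*Keywords:* Directed topology; grounded Laplacian; input saturation; mixing time; nonlinear positive multi-agent systems; observer-based pinning control.

## 1. Introduction

Pinning control steers a multi-agent system (MAS) by acting on a few agents. Chen, Liu and Lu [1] showed that one proportional controller is enough when the coupling is strong. Later criteria express the required strength through M-matrices [2] or the smallest eigenvalue $\lambda_g$ of the grounded Laplacian [3]. On undirected graphs of bounded degree, $\lambda_g=O(1/N)$ [4]. These criteria therefore ask for coupling that grows at least linearly with the network size, even on expanders.

Positive MASs model temperatures, levels and populations, whose states must stay non-negative. Their consensus has been studied with static gains [5, 6] and with observers [7, 8]. Zaman, Birk and Atta [9], whose paper is our starting point, combined positivity, Lipschitz dynamics, a nonlinear actuator and a single pinned node, and gave matrix inequalities for two observer-based protocols. Each of these works fixes the form of the protocol. They do not tell us which requirements come from the problem and which come from the design.

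We ask what one pinned node can achieve when its controller is arbitrary. The contribution has three parts.

First, we give necessary conditions on the coupling and the saturation level. On graphs that mix fast enough, one model-free controller approaches both bounds simultaneously (Theorem 1). The classical threshold $\beta/\lambda_g$ is then multiplied by $\varepsilon/(1+\varepsilon)$, where $\varepsilon$ is the initial error relative to the leader's distance from the boundary of the orthant.

Second, we find the exact threshold as $\varepsilon\to0$ on every strongly connected digraph, for known, possibly non-identical agents of large dimension (Theorem 2). Above it, an observer-based controller succeeds.

Third, we evaluate this threshold on random regular graphs (Theorem 3). It is logarithmic in $N$, and linear positive agents with four compartments already attain its leading constant.

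The closest earlier idea is due to Liu, Lu and Chen [10]. They pinned networks of integrators by sparse impulses whose permitted strength depends on the left eigenvector of the Laplacian. Our first controller adapts that idea, which is a form of act-and-wait control [11], to unstable nonlinear agents under constraints. The necessity argument in Theorem 1 uses a comparison principle of the kind applied to the positively constrained heat equation [12]. The threshold in Theorem 2 is a structured relative of the distance to uncontrollability [13]. Its proof uses a moving-horizon observer [14] and Zuazua's fixed-point method [15].

Our model is narrower than that of [9] in one respect. The agents are coupled linearly through their full states, the full state of the pinned node is measured and actuated, and only the pinning input saturates.

Section 2 states the problem and proves the results. Section 3 gives examples, and Section 4 concludes.

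*Notations and preliminaries*: $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced norm, and vector inequalities are entrywise. We write $x=x^+-x^-$ for the positive and negative parts. The digraph is strongly connected, with $N\ge2$ nodes, weights $a_{ij}\ge0$ and Laplacian $L$. For vectors $z_1,\dots,z_N$ and an $N\times N$ matrix $M$, we put $(Mz)_i=\sum_jM_{ij}z_j$. The positive vector $\mu$ satisfies $\mu^TL=0$ and $\sum_i\mu_i=1$, and
$$\bar z=\sum_i\mu_iz_i,\qquad \|z\|_\mu=\sum_i\mu_i|z_i| .$$
Deleting row and column $1$ of $L$ gives a nonsingular M-matrix $L_g$, whose smallest real eigenvalue is $\lambda_g>0$. The matrix $P_t=e^{-tL}$ is stochastic, and its mixing time is
$$\tau(\delta)=\min\{t\ge0:\ |P_\theta(i,j)/\mu_j-1|\le\delta\ \text{ for all } i,j \text{ and all } \theta\ge t\}.$$
The largest deviation $\max_{i,j}|P_t(i,j)/\mu_j-1|$ is submultiplicative in $t$, so $\tau(\delta)\le\lceil\log_2(1/\delta)\rceil\,\tau(1/2)$ for $\delta<1$.

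## 2. Problem description and main results

Consider the agents
$$\dot x_i=f_i(t,x_i)-c(Lx)_i+d_i\,sec(u),\qquad y=x_1-s,\tag{1}$$
where $x_i\in\mathbb R^n$, $c>0$, $d=(1,0,\dots,0)^T$, and $s$ is the leader. The function $sec$ acts componentwise, is known and continuous, and maps $\mathbb R$ onto $[-\bar u,\bar u]$ with $0<\bar u<\infty$. An example is a continuous sector nonlinearity with positive lower bound, followed by a saturation. Since $sec$ has a bounded measurable right inverse, we treat $v=sec(u)\in[-\bar u,\bar u]^n$ as the input.

**Definition 1.** Fix $n$ and $\beta>0$. A family $(f_1,\dots,f_N,s)$ is *admissible* if:

1. each $f_i$ is continuous, and is $\beta$-Lipschitz in $x$ on $\mathbb R^n$;
2. the $l$-th component of $f_i(t,x)$ is non-negative whenever $x\ge0$ and $x_l=0$;
3. $\dot s=f_i(t,s)$ for every $i$, and $s(t)\ge\mathbf 1$ for $t\ge0$.

Condition 2 says that the agents are positive systems. The number $1$ in condition 3 fixes the units.

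**Definition 2.** A *controller* is any deterministic causal law from $y$ to $v$ with a well-posed closed loop. The problem $(c,\varepsilon,\bar u)$ is *solvable* if every admissible family has a controller with the following property: whenever $x_i(0)\ge0$ and $|x_i(0)-s(0)|\le\varepsilon$ for all $i$,
$$x_i(t)\ge0\ \text{ for all } t\ge0,\qquad x_i(t)-s(t)\to0,\qquad i=1,\dots,N.$$
The controller may depend on the graph and the family. Let $c^*(\varepsilon)$ be the infimum of the $c$ for which the problem is solvable with some $\bar u$. It is nondecreasing in $\varepsilon$, and $c^*(0^+)$ denotes its limit at $0$.

The errors $e_i=x_i-s$ satisfy
$$\dot e_i=F_i(t,e_i)-c(Le)_i+d_iv,\qquad |F_i(t,z)|\le\beta|z|,\tag{2}$$
where $F_i(t,z)=f_i(t,s+z)-f_i(t,s)$.

**Lemma 1.** Let $e$ solve (2). Let $z$ solve (2) with $F_i=0$ and the same input and initial state. Put
$$Z_i(t)=\sum_jP_{ct}(i,j)|e_j(0)|+\int_0^tP_{c(t-\theta)}(i,1)|v(\theta)|\,d\theta .$$
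Then $|e_i(t)|\le e^{\beta t}Z_i(t)$ and $|e_i(t)-z_i(t)|\le(e^{\beta t}-1)Z_i(t)$. In particular,
$$\|e(t)\|_\mu\le e^{\beta t}\Big(\|e(0)\|_\mu+\mu_1\int_0^t|v|\Big).\tag{3}$$

**Proof.** Let $E=(|e_i|)_i$. Variation of constants gives $|z_i|\le Z_i$ and
$$|e_i(t)-z_i(t)|\le\beta\int_0^t\big(P_{c(t-\theta)}E(\theta)\big)_i\,d\theta .$$
Since $P_{c(t-\theta)}Z(\theta)\le Z(t)$, iteration yields $E(t)\le e^{\beta t}Z(t)$. Substituting this bound in the integral gives the second estimate. Finally, (3) follows from $\mu^TP_t=\mu^T$. ■

**Lemma 2.** Let conditions 1 and 2 of Definition 1 hold, and let all $x_i(0)\ge0$. Suppose that $x_{1,l}(t)\ge0$ whenever $v_l(t)<0$. Then all $x_i(t)\ge0$.

**Proof.** Let $U=\frac12\sum_i\mu_i|x_i^-|^2$, so that $\dot U=-\sum_i\mu_i\langle x_i^-,\dot x_i\rangle$. Comparing $f_i(t,x_i)$ with $f_i(t,x_i^+)$ gives $-\langle x_i^-,f_i(t,x_i)\rangle\le\beta|x_i^-|^2$. The coupling contributes a non-positive term, because $\langle x_i^-,(Lx^+)_i\rangle\le0$ and
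$$\sum_i\mu_i\langle x_i^-,(Lx^-)_i\rangle=\tfrac12\sum_{i,j}\mu_ia_{ij}|x_i^--x_j^-|^2\ge0 .$$
Also $\langle x_1^-,v\rangle\ge0$ by hypothesis. Hence $\dot U\le2\beta U$, and $U\equiv0$. ■

The next lemma bounds how much a constant input can accumulate at any node.

**Lemma 3.** Let $\tau=\tau(\delta)$ and $0<\lambda\le\lambda_g$. For all $i$ and all $t\ge0$,
$$\frac1{\mu_1}\int_0^tP_\theta(i,1)\,d\theta\le(1+\delta)\Big(t+\frac{e^{\lambda\tau}}{\lambda}\Big).$$

**Proof.** By continuity we may assume $\lambda<\lambda_g$. Then $(L_g-\lambda I)^{-1}\ge0$. The vector $\varphi$ with $\varphi_1=1$ and $(\varphi_i)_{i\ge2}=(L_g-\lambda I)^{-1}(a_{i1})_{i\ge2}$ is non-negative, and $(L\varphi)_i=\lambda\varphi_i$ for $i\ge2$. Rescale it so that $\mu^T\varphi=1$. Since $\mu^TL=0$, we obtain $L\varphi=\lambda\varphi-(\lambda/\mu_1)d$. Therefore
$$\frac{\lambda}{\mu_1}\int_0^\tau e^{\lambda\theta}P_\theta(i,1)\,d\theta=e^{\lambda\tau}(P_\tau\varphi)_i-\varphi_i\le(1+\delta)e^{\lambda\tau}.$$
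For $\theta\ge\tau$, use $P_\theta(i,1)\le(1+\delta)\mu_1$. ■

### *2.1. Non-negative consensus with saturated control input*

Given a margin $0<\eta\le1$, set
$$a=\frac{\eta}{100(1+\varepsilon)},\qquad h_0=\frac{a^2}{\beta},\qquad h_1=\frac a\beta,\qquad\kappa=a+9a^2,\qquad t_k=k(h_0+h_1).\tag{4}$$
The controller waits, takes the sample $y_k=y(t_k+h_0)$, and applies a constant pulse:
$$v(t)=\begin{cases}0,&t_k\le t<t_k+h_0,\\[1mm] -\dfrac{\kappa}{\mu_1h_1}\,y_k,&t_k+h_0\le t<t_{k+1}.\end{cases}\tag{5}$$
The network mixes during the wait, so $y_k$ estimates the mean error. The pulse may then push the pinned node past the leader, almost to the boundary of the orthant.

**Theorem 1.** Consider (1) on a strongly connected digraph, with any $n\ge1$ and $\varepsilon>0$.

1. If $(c,\varepsilon,\bar u)$ is solvable, then
$$c\lambda_g>\frac{\beta\varepsilon}{1+\varepsilon},\qquad\mu_1\bar u>\beta\varepsilon.\tag{6}$$
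This remains necessary for identical agents and for controllers that measure all states.

2. Suppose that
$$c\lambda_g\ge(1+\eta)\frac{\beta\varepsilon}{1+\varepsilon},\qquad\mu_1\bar u\ge(1+\eta)\beta\varepsilon,\qquad c\ge\frac{\beta\,\tau(a^2)}{a^2}.\tag{7}$$
Then the single controller (5) solves the problem for every admissible family, with exponential convergence.

**Proof of Theorem 1.** *Necessity.* Take $f_i(x)=\beta(x-\mathbf 1)^+$ and $s\equiv\mathbf 1$. Start every agent with error $\varepsilon$ in the first component and zero error in the others. We consider only the first component, for which $\dot e_i\ge\beta e_i-c(Le)_i+d_iv$.

Averaging gives $\dot{\bar e}\ge\beta\bar e-\mu_1\bar u$. If $\mu_1\bar u\le\beta\varepsilon$, then $\bar e(t)\ge\varepsilon$ for all $t$, and consensus fails.

Next, let $\psi\ge0$ satisfy $\psi^TL_g=\lambda_g\psi^T$ and $\sum_{i\ge2}\psi_i=1$. Since $L_g\mathbf 1=(a_{i1})_{i\ge2}$, the quantity $m=\sum_{i\ge2}\psi_ie_i$ obeys
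$$\dot m\ge(\beta-c\lambda_g)m+c\lambda_ge_1.\tag{8}$$
Non-negativity of $x_1$ means $e_1\ge-1$. If $c\lambda_g(1+\varepsilon)\le\beta\varepsilon$, then (8) gives $\frac{d}{dt}(m-\varepsilon)\ge(\beta-c\lambda_g)(m-\varepsilon)$. Thus $m(t)\ge\varepsilon$ for all $t$, and consensus fails again.

*Convergence under (7).* We use $a\le1/100$ throughout. Let $R_k=\varepsilon(1-a^2)^k$. We prove by induction that
$$|\bar e(t_k)|\le R_k,\qquad\|e(t_k)\|_\mu\le(1+3a)R_k.\tag{9}$$
This holds for $k=0$. Assume it for $k$. Since $ch_0\ge\tau(a^2)$, Lemma 1 applied to the wait gives, for all $i$,
$$|e_i(t_k+h_0)-\bar e(t_k)|\le\big[a^2+(e^{a^2}-1)(1+a^2)\big]\|e(t_k)\|_\mu\le3a^2R_k.\tag{10}$$
Hence $|y_k|\le(1+3a^2)R_k$ and $\kappa|y_k|\le1.1aR_k$. By (3), throughout $[t_k,t_{k+1}]$,
$$\|e(t)\|_\mu\le e^{a+a^2}(1+4.1a)R_k\le(1+6a)R_k.\tag{11}$$
Integrating $\dot{\bar e}=\sum_i\mu_iF_i+\mu_1v$ and using (10) and (11), we get
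$$|\bar e(t_{k+1})|\le\big[1-\kappa+3\kappa a^2+(a+a^2)(1+6a)\big]R_k\le(1-2a^2+10a^3)R_k\le R_{k+1}.$$
Applying (3) to the pulse alone gives
$$\|e(t_{k+1})\|_\mu\le e^a(1+3a^2+1.1a)R_k\le(1+3a)R_{k+1}.$$
This proves (9), and (11) gives exponential convergence.

*Saturation.* The input satisfies $\mu_1|v|\le(1+9a)(1+3a^2)\beta\varepsilon\le(1+\eta)\beta\varepsilon\le\mu_1\bar u$.

*Non-negativity.* At time $t\in[0,h_1]$ after the start of a pulse, put
$$G=\frac{\kappa}{\mu_1h_1}\int_0^tP_{c\theta}(1,1)\,d\theta .$$
By (10), all errors are within $6a^2R_k$ of $y_k$ when the pulse starts. Lemma 1 therefore gives
$$|e_1-(1-G)y_k|\le\big[6a^2+(e^a-1)(1+G)(1+3a^2)\big]R_k\le2a(1+G)\varepsilon.\tag{12}$$
Apply Lemma 3 with $\delta=a^2$ and $\lambda=(1+\eta)\beta\varepsilon/((1+\varepsilon)c)$. By (7), $\lambda\le\lambda_g$ and $\lambda\tau(a^2)\le2a^2$. It follows that
$$\varepsilon G\le\varepsilon(1+a^2)\Big(\kappa+\frac{(1+9a)\beta e^{2a^2}}{c\lambda}\Big)\le\frac{1+\varepsilon}{1+\eta}+12a(1+\varepsilon)\le1+\varepsilon-\frac\eta3.\tag{13}$$
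If $v_l<0$, then the $l$-th component of $y_k$ is positive. Using $s\ge\mathbf 1$, (12) and (13), we find
$$x_{1,l}\ge1-\varepsilon(G-1)^+-3a\varepsilon(1+G)\ge\frac\eta3-6a(1+\varepsilon)>0 .$$
Lemma 2 now shows that all states remain non-negative. ■

**Corollary 1.** Along any sequence of strongly connected digraphs and bounded tolerances $\varepsilon$ with $\tau(1/2)\lambda_g/\varepsilon\to0$,
$$c^*(\varepsilon)=(1+o(1))\,\frac{\varepsilon}{1+\varepsilon}\cdot\frac{\beta}{\lambda_g}.$$
This value is attained with the asymptotically least saturation level $\bar u=(1+o(1))\beta\varepsilon/\mu_1$.

**Proof.** For each fixed $\eta$, the first inequality in (7) eventually implies the third. ■

**Algorithm 1.**

*Step 1*: Compute $\mu_1$ and $\lambda_g$. If (6) fails, the problem is unsolvable.

*Step 2*: Choose $\eta$, compute (4), and check (7).

*Step 3*: If (7) holds, apply (5) through a right inverse of $sec$.

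**Remark 1.** Proportional pinning, $u=-ky$ with $k>0$ and a sign-preserving $sec$, gains nothing from a small $\varepsilon$. In the example used for necessity, Lemma 2 applied to the errors shows that they stay non-negative. Then (8) forces $c\lambda_g>\beta$. The same holds for any design that keeps the error of the pinned node non-negative in that example.

### *2.2. Observer-based consensus and the exact threshold for small initial errors*

The lower bound (6) vanishes as $\varepsilon\to0$. A different obstruction remains: motions that the pinned node cannot see or cannot influence.

**Definition 3.** A *hidden pattern of size $b$* for a real $N\times N$ matrix $M$ consists of vectors $p_1,\dots,p_N\in\mathbb R^k$, not all zero, and a matrix $S=\sigma I+\Omega$ with $\sigma\ge0$ and $\Omega^T=-\Omega$, such that
$$p_1=0,\qquad|Sp_i+(Mp)_i|\le b|p_i|,\quad i=1,\dots,N .$$
The dimension $k$ is arbitrary. Let $\nu(M)$ be the infimum of such $b$, with $\inf\emptyset=\infty$, and put
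$$\nu_*=\min\{\nu(L),\nu(L^T)\}.$$

Clearly $\nu(cM)=c\,\nu(M)$. Given a pattern, choose matrices $W_i$ with $\|W_i\|\le b$ and $W_ip_i=Sp_i+(Mp)_i$. Then $q_i(t)=e^{St}p_i$ and $W_i(t)=e^{\Omega t}W_ie^{-\Omega t}$ satisfy, for all real $t$,
$$\dot q_i=-(Mq)_i+W_i(t)q_i,\qquad q_1\equiv0,\qquad|q_i(t)|=e^{\sigma t}|p_i|.\tag{14}$$

**Lemma 4.** A hidden pattern of size $b$ exists if and only if there are $\sigma\ge0$ and vectors $p_i,w_i$ in a Euclidean space such that, with $r=w-Mp-\sigma p$,
$$p_1=0,\quad\sum_i|p_i|^2=1,\quad|w_i|\le b|p_i|,\quad\langle r_i,p_j\rangle+\langle p_i,r_j\rangle=0\quad\text{for all } i,j.\tag{15}$$
One can then take $k\le N$. If $\nu(M)$ is finite, the infimum is attained.

**Proof.** A normalized pattern gives (15) with $w_i=Sp_i+(Mp)_i$. Conversely, projecting the $w_i$ onto the span of the $p_i$ preserves (15). If $\sum_i\xi_ip_i=0$, the last identity shows that $\sum_i\xi_ir_i$ is orthogonal to that span, so it vanishes. Thus $\Omega p_i=r_i$ defines a linear map on the span, and this map is skew-symmetric.

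Summing the last identity over $i=j$ gives $\sigma\le b+\|M\|$. The conditions (15) are closed conditions on $b$, $\sigma$ and the bounded Gram matrix of $(p,w)$. Attainment follows by compactness. ■

For fixed $b$ and $\sigma$, (15) is a semidefinite feasibility problem in that Gram matrix.

**Lemma 5.** Let $0<b<\nu(M)$ and fix $n$. For every sufficiently large $T$ there is $K$ such that every absolutely continuous $q:[0,T]\to(\mathbb R^n)^N$ with
$$|\dot q_i+(Mq)_i|\le b|q_i|\quad\text{a.e.},\qquad i=1,\dots,N,\tag{16}$$
satisfies
$$|q(T)|^2\le\tfrac1{16}|q(0)|^2+K\int_0^T|q_1|^2.\tag{17}$$

**Proof.** Solutions of (16) obey $|\dot q|\le\Lambda|q|$ with $\Lambda=\|M\|+b$. Let $m(T)$ be the supremum of $|q(T)|$ over solutions with $|q(0)|\le1$ and $q_1\equiv0$ on $[0,T]$. Then $m$ is submultiplicative and $m(T)\le e^{\Lambda T}$. We first show that $m(T)\to0$.

Otherwise $m\ge1$ everywhere. By Fekete's lemma there is $\sigma\in[0,\Lambda]$ such that, for each $\delta\in(0,1)$ and all $T$,
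$$e^{\sigma T}\le m(T)\le C_\delta e^{(\sigma+\delta)T}.$$
Choose a solution on $[-T,T]$ with $q_1\equiv0$, $|q(-T)|=1$ and $|q(T)|\ge\frac12e^{2\sigma T}$. Put $\phi(t)=e^{-\sigma t-2\delta|t|}$ and $z=\phi q$. Since $|q(T)|\le m(T)|q(0)|$,
$$|z(-T)|\le2|z(T)|\le2C_\delta e^{-\delta T}|q(0)| .$$
For $T\ge1$ we also have $\|z\|_{L^2}\ge e^{-2\Lambda-2}|q(0)|$, by integrating over $[0,1]$.

In the Hilbert space $L^2([-T,T];\mathbb R^n)$, define
$$p_i=\frac{z_i}{\|z\|_{L^2}},\qquad w_i=\frac{\phi\,(\dot q+Mq)_i}{\|z\|_{L^2}} .$$
The first three conditions of (15) hold, and $r=\dot p+2\delta\operatorname{sign}(t)\,p$. Integration by parts and the endpoint bounds give
$$|\langle r_i,p_j\rangle+\langle p_i,r_j\rangle|\le4\delta+o(1)\qquad(T\to\infty).$$
Let $T\to\infty$ and then $\delta\to0$, along subsequences on which the Gram matrices of $(p,w)$ converge. The limit satisfies (15), which contradicts $b<\nu(M)$.

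Now fix any $T$ with $m(T)\le1/8$. If (17) failed for every $K$, there would be solutions with $|q(0)|=1$, $|q(T)|>1/4$ and $\int_0^T|q_1|^2\to0$. A subsequence converges uniformly, with weakly convergent derivatives. The limit satisfies (16), $q_1\equiv0$ and $|q(T)|\ge1/4$. This contradicts $m(T)\le1/8$. ■

**Theorem 2.** Consider (1) on a strongly connected digraph.

1. If $c\nu_*>\beta$, then for every $n$ and every $\bar u>0$ there is $\varepsilon>0$ such that $(c,\varepsilon,\bar u)$ is solvable. An observer-based controller that uses the agent models gives exponential convergence.
2. If $c\nu_*\le\beta$ and $n\ge N$, then $(c,\varepsilon,\bar u)$ is unsolvable for all $\varepsilon$ and $\bar u$.

Hence $c^*(0^+)\le\beta/\nu_*$ for all $n$, with equality for $n\ge N$.

**Proof of Theorem 2.** For part 1, choose $T$ and $K$ so that (17) holds with $b=\beta$ for both $M=cL$ and $M=cL^T$. Put $\Lambda=c\|L\|+\beta$.

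*Linear steering.* First let $F_i(t,z)=V_i(t)z$, with $V_i$ continuous and $\|V_i\|\le\beta$. Let $\Psi(t,\theta)$ be the transition matrix of (2). Write $\Psi=\Psi(T,0)$, $B=d\otimes I_n$ and
$$\mathcal W=\int_0^T\Psi(T,t)BB^T\Psi(T,t)^Tdt .$$
For every $\rho$, the function $q(t)=\Psi(T,T-t)^T\rho$ satisfies (16) with $M=cL^T$. So (17) says that $\Psi\Psi^T\preceq Q:=\frac1{16}I+K\mathcal W$.

Given $e(0)=\xi$, take $\rho=Q^{-1}\Psi\xi$ and $v(t)=-KB^T\Psi(T,t)^T\rho$. Then $e(T)=\rho/16$ and $|\rho|^2/16\le\rho^TQ\rho\le|\xi|^2$. Therefore
$$|e(T)|\le\tfrac14|\xi|,\qquad|v(t)|\le4Ke^{\Lambda T}|\xi|.\tag{18}$$
The input and the trajectory depend continuously on $V$ in the uniform norm.

*Nonlinear steering.* Let $\xi\ne0$ and $\alpha>0$. For a continuous path $z$, put
$$V_i(t)=\frac{F_i(t,z_i(t))\,z_i(t)^T}{|z_i(t)|^2+\alpha^2}.$$
The map from $z$ to the trajectory just constructed is continuous. Its range is bounded and uniformly Lipschitz, so it has a fixed point by Schauder's theorem. The fixed point satisfies (2) up to a defect of norm at most $\beta\alpha/2$ at each node. For small $\alpha$, Gronwall's inequality shows that the same input steers the exact system (2) from $\xi$ to a state of norm at most $|\xi|/2$. For $\xi=0$, use $v=0$. The construction applies on any interval of length $T$.

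*Observer and feedback.* Start with the estimate $\xi_0=0$. On $[kT,(k+1)T]$, apply the steering input for $\xi_k$. At the end of the interval, consider the states at time $kT$ that reproduce the measured output under this input. They form a closed set containing $e(kT)$. Select a point $\zeta_k$ of this set nearest to $\xi_k$, and let $\xi_{k+1}$ be the endpoint of its trajectory.

We have $|\zeta_k-e(kT)|\le2|\xi_k-e(kT)|$. The difference of the trajectories from $\zeta_k$ and $e(kT)$ satisfies (16) with $M=cL$ and $q_1\equiv0$. By (17), the estimation error is at least halved at each step, so $|\xi_k-e(kT)|\le2^{-k}|e(0)|$. Consequently,
$$|e((k+1)T)|\le\tfrac12|\xi_k|+e^{\Lambda T}|\xi_k-e(kT)|\le\tfrac12|e(kT)|+(1+e^{\Lambda T})2^{-k}|e(0)| .$$
Together with (18), this gives $|e(t)|+|v(t)|\le C(3/4)^{t/T}|e(0)|$, with $C$ independent of the family. For small $\varepsilon$ we obtain $|v|\le\bar u$ and $|e_i|\le1$, hence $x_i\ge0$. This proves part 1.

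*Obstructions.* Let $c\nu_*\le\beta$ and $n\ge N$. By Lemma 4, $cL$ or $cL^T$ has a pattern of size $\beta$ in $\mathbb R^n$. Scale it so that $|p_i|\le\min\{\varepsilon,1\}$, and let $q$ and $W_i$ be as in (14). Consider (2) with $F_i(t,z)=V_i(t)z$.

If the pattern belongs to $cL$, take $V_i=W_i$. The initial errors $0$ and $p$ produce the same output, and hence the same input. Their trajectories differ by $q(t)$, so they cannot both tend to zero.

If the pattern belongs to $cL^T$, take $V_i(t)=W_i(-t)^T$. Then $\sum_i\langle q_i(-t),e_i(t)\rangle$ is constant for every input, and $q(-t)$ is bounded for $t\ge0$. The error starting from $p$ cannot tend to zero.

It remains to realize these errors with positive agents. Put $R=1+\varepsilon+\sqrt n\,\bar u/\beta$ and
$$s(t)=Re^{\beta t}\mathbf 1,\qquad f_i(t,x)=\dot s(t)+V_i(t)\,\Pi_t\big(x-s(t)\big),$$
where $\Pi_t$ is the projection onto the ball of radius $Re^{\beta t}$ about the origin. Then $f_i\ge0$, and the family is admissible. By Lemma 1, every allowed input keeps $|e_i(t)|\le Re^{\beta t}$. The projection is therefore inactive, and the error dynamics are the linear ones above. ■

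**Algorithm 2.** Suppose that $c\nu_*>\beta$.

*Step 1*: Choose $T$ and $K$ from Lemma 5, and set $\xi_0=0$.

*Step 2*: On $[kT,(k+1)T]$, apply an input bounded as in (18) that halves the norm of the model state started at $\xi_k$.

*Step 3*: Replace $\xi_k$ by a nearest state consistent with the measurements, propagate it to obtain $\xi_{k+1}$, and return to Step 2.

**Remark 2.** Algorithm 2 shows what is achievable. We do not claim that it is computationally efficient. The lower bound in Theorem 2, unlike that in Theorem 1, uses non-identical agents.

### *2.3. The threshold on random regular graphs*

Fix $\Delta\ge3$ and put
$$T_N=\frac{\log_{\Delta-1}N}{\Delta-2}.$$

**Theorem 3.** Let the graph be a uniformly random simple $\Delta$-regular graph on $N$ nodes, with unit weights, and fix $n\ge4$. As $N\to\infty$,
$$\nu_*T_N\to\frac\pi2,\qquad\frac{c^*(0^+)}{\beta T_N}\to\frac2\pi\qquad\text{in probability}.$$
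The lower bound on $c^*(0^+)$ already holds for non-identical linear time-invariant positive agents. Moreover, there is $C=C(\Delta)$ such that, with probability tending to one,
$$C^{-1}\beta(\log N+\varepsilon N)\le c^*(\varepsilon)\le C\beta(\log N+\varepsilon N)\qquad\text{for all }0<\varepsilon\le1.\tag{19}$$

**Proof of Theorem 3.** Here $L=L^T$, so $\nu_*=\nu(L)$, and $\mu$ is uniform. Let $X_t$ be the random walk with transition matrix $P_t$ and $X_0=1$. Write $\|p\|_2^2=N^{-1}\sum_i|p_i|^2$.

*Graph properties.* We need three facts.

(a) There is $\gamma=\gamma(\Delta)>0$ such that, with probability tending to one, the second smallest eigenvalue of $L$ is at least $\gamma$ [16]. Then $|NP_t(i,j)-1|\le Ne^{-\gamma t}$. Hence $P_{t_*}(i,j)\le2/N$ at $t_*=AT_N$, for a suitable constant $A\ge2$.

(b) With probability tending to one, the discrete-time walk has worst-case total variation mixing time $(1+o(1))\Delta T_N$, at every fixed accuracy [17]. Since $X_t$ makes a Poisson number of steps with mean $\Delta t$, the total variation distance between $P_{(1+\eta)T_N}(1,\cdot)$ and $\mu$ tends to zero in probability, for each fixed $\eta>0$.

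(c) Let $D=\lfloor\log_{\Delta-1}(N/\log N)\rfloor$. The ball of radius $D$ about node $1$ has $o(N)$ nodes. Explore it by breadth-first search. Call a node *bad* if it lies on a non-tree edge that has an endpoint of depth less than $D$. Then
$$\sum_{j\text{ bad}}(\Delta-1)^{-\operatorname{depth}(j)}\to0\quad\text{in probability}.\tag{20}$$

To prove (20), use the configuration model, which yields a simple graph with probability bounded away from zero [18]. At depth $k<D$, at most $\Delta(\Delta-1)^k$ half-edges are paired. Each meets an already discovered node with probability $O((\Delta-1)^k/N)$, and both endpoints then have depth at least $k$. The expectation of the sum is therefore $O(\sum_{k<D}(\Delta-1)^k/N)=O(1/\log N)$.

By passing to almost surely convergent subsequences, it suffices to treat a deterministic sequence of graphs with properties (a)–(c).

*No smaller pattern exists.* Fix $\eta\in(0,1)$. Suppose that, for infinitely many $N$, there is a pattern of size $b=(\pi/2-\eta)/T_N$. Normalize it by $\|p\|_2=1$. Since $\langle p_i,Sp_i\rangle\ge0$,
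$$\gamma\|p-\bar p\|_2^2\le N^{-1}\sum_i\langle p_i,(Lp)_i\rangle\le b .$$
Thus $\|p-\bar p\|_2\to0$ and $|\bar p|\to1$. Lemma 1 applied to (14), together with (a), gives $|p_i|\le|q_i(t_*)|\le2e^{bt_*}=O(1)$.

Take $t=(1+\eta/4)T_N$, so that $bt\le\pi/2-\eta/2$. By (b) and the preceding bounds, $\mathbb E|p_{X_t}-\bar p|\to0$. Iterating the variation of constants formula in (14) and using the Markov property gives the Feynman–Kac representation
$$0=q_1(t)=\mathbb E\big[U(t)\,p_{X_t}\big],\qquad U'(\theta)=W_{X_{t-\theta}}(\theta)U(\theta),\quad U(0)=I .$$
Along every path, $\|U(t)\|\le e^{bt}$. The direction of $U(\theta)\bar p$ turns at angular speed at most $b$, and its length is at least $e^{-b\theta}|\bar p|$. Hence
$$0=\langle\bar p,q_1(t)\rangle\ge e^{-bt}\cos(bt)\,|\bar p|^2-o(1)>0$$
for large $N$, a contradiction. Therefore $\liminf\nu_*T_N\ge\pi/2$.

*Construction of a pattern.* The idea is to rotate the state in opposite directions in two halves of the neighbourhood of node $1$, so that their contributions cancel at that node.

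Embed the search tree in the infinite rooted $\Delta$-regular tree. Split the $\Delta(\Delta-1)$ nodes of depth two of the infinite tree into two equal classes, and label them and their descendants $+1$ and $-1$. Let $\chi_j$ be the label of node $j$ if its depth is between $2$ and $D$, and let $\chi_j=0$ otherwise.

Couple $X$ with the walk on the infinite tree until it reaches a bad node or depth $D$. The tree walk visits a given node of depth $k$ with probability $(\Delta-1)^{-k}$. It moves outward at speed $\Delta-2$, and its label is eventually constant, each sign having probability $1/2$. By (20), for each fixed $\eta>0$ the coupling lasts beyond $(1-\eta)T_N$ with probability tending to one. By (b), $\mathbb P(\chi_{X_t}\ne0)=o(1)$ uniformly for $t\ge(1+\eta)T_N$. Hence the bounded random variable
$$Y=\frac1{T_N}\int_0^{t_*}\chi_{X_t}\,dt$$
converges in distribution to a uniform random sign.

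For complex $z$ with $|z|<3$, consider $L_z=L-(z/T_N)\operatorname{diag}(\chi)$. For large $N$, its spectral projection $\mathcal Q(z)$ for the disc of radius $\gamma/2$ about $0$ is analytic, has rank one, and equals $\mathcal Q(0)+O(1/T_N)$. Thus $p(z)=\mathcal Q(z)\mathbf 1$ satisfies
$$L_z\,p(z)=\lambda(z)\,p(z),\qquad\|p(z)-\mathbf 1\|_2=O(1/T_N).$$
Averaging the eigenvalue equation over the nodes and using $\|\chi\|_2\to0$ gives $\lambda(z)=o(1/T_N)$. By the scalar Feynman–Kac formula and (a),
$$e^{-\lambda(z)t_*}p_1(z)=\mathbb E\big[e^{zY}p_{X_{t_*}}(z)\big]=\mathbb E\,e^{zY}+o(1).$$
So $p_1(z)\to\cosh z$ uniformly on $|z|\le2$. By Hurwitz's theorem, $p_1$ has a zero $z_N\to\mathrm i\pi/2$. For $p=p(z_N)$ and $\omega_j=\lambda(z_N)+z_N\chi_j/T_N$, we obtain
$$p_1=0,\quad(Lp)_j=\omega_jp_j,\quad\max_j|\operatorname{Re}\omega_j|=\frac{o(1)}{T_N},\quad\max_j|\operatorname{Im}\omega_j|\le\frac{\pi/2+o(1)}{T_N}.\tag{21}$$
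This is a pattern in $\mathbb C=\mathbb R^2$ with $S=0$. Hence $\nu_*T_N\to\pi/2$.

*Realization by linear positive agents.* Let $J$ be the $4\times4$ cyclic shift, and let $g=\max_j(|\operatorname{Re}\omega_j|+|\operatorname{Im}\omega_j|)$. Define
$$V_j=c\Big[(\operatorname{Re}\omega_j)I+\frac{g-\operatorname{Re}\omega_j}2(J+J^T)+\frac{\operatorname{Im}\omega_j}2(J-J^T)\Big].$$
Each $V_j$ is Metzler and normal, and $V_j\mathbf 1=cg\mathbf 1$. Its other eigenvalues are $c\omega_j$, the conjugate of $c\omega_j$, and $c(2\operatorname{Re}\omega_j-g)$.

Fix $\eta>0$. By (21), for large $N$ we have $\|V_j\|\le\beta$ for all $c\le(2/\pi-\eta)\beta T_N$. The family $f_j(x)=V_jx$, $s(t)=e^{cgt}\mathbf 1$ is then admissible. For $n>4$, append constant coordinates.

Take $\zeta\neq0$ with $J\zeta=\mathrm i\zeta$. Then $q_j=\operatorname{Re}(p_j\zeta)$ is a nonzero equilibrium of the unforced error system, with $q_1=0$. As in the proof of Theorem 2, the problem is unsolvable for all $\varepsilon$ and $\bar u$. Together with Theorem 2(1), this proves the limit for $c^*(0^+)$.

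*Proof of (19).* We have
$$\frac\gamma N\le\lambda_g\le\frac{\Delta}{N-1}.\tag{22}$$
The upper bound is the Rayleigh quotient of $\mathbf 1$ for $L_g$. For the lower bound, if $z\in\mathbb R^N$ and $z_1=0$, then the Cauchy–Schwarz inequality gives $|z-\bar z\mathbf 1|^2\ge|z|^2/N$.

The lower bound in (19) follows from (6), (22) and $c^*(\varepsilon)\ge c^*(0^+)$. The upper bound follows from Theorem 1 with $\eta=1$, using (22) and $\tau(\delta)\le\gamma^{-1}\log(N/\delta)$. ■

## 3. Performance evaluation

The examples are analytical. The constants in (4) have not been optimized, so the comparisons describe large networks.

**Example 1.** Consider the three-dimensional torus with side $\ell$ and $N=\ell^3$ nodes. Its spectral gap has order $\ell^{-2}$, so $\tau(1/2)=O(\ell^2\log\ell)$. Also $\lambda_g\le6/(N-1)$. Corollary 1 therefore applies for every fixed $\varepsilon$.

Suppose that the initial errors are at most one percent of the leader's minimum level, so $\varepsilon=0.01$. The least coupling is then asymptotic to $\beta/(101\lambda_g)$, and it is attained with $\bar u\sim0.01\beta N$. By Remark 1, proportional pinning needs asymptotically at least $101$ times this coupling, whatever its gain.

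**Example 2.** On a random cubic graph with $n\ge4$, we have $T_N=\log_2N$, and $\lambda_g$ has order $1/N$. The results give the following requirements.

| Setting | Required coupling |
|---|---|
| Proportional pinning, any $\varepsilon$ | more than $\beta(N-1)/3$ |
| Best controller, $\varepsilon\le1$ and $\varepsilon N/\log N\to\infty$ | $\sim\beta\varepsilon/((1+\varepsilon)\lambda_g)$ |
| Best controller, $\varepsilon=O(\log N/N)$ | order $\beta\log N$ |
| Best controller, $\varepsilon\to0$ before $N\to\infty$ | $\sim(2/\pi)\beta\log_2N$ |

The model-free controller (5) attains the optimal order in the last three rows, and the optimal constant in the second row.

**Example 3.** Consider an undirected path pinned at one end. In a hidden pattern, $p_1=0$ forces $(Lp)_1=0$ and hence $p_2=0$. By induction, $p=0$. Thus $\nu_*=\infty$, and Algorithm 2 works with any $c>0$ for sufficiently small $\varepsilon$. The mixing condition in (7) is therefore not necessary on every graph, although Theorem 3 shows that its order cannot be improved in general.

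## 4. Conclusion

For positive Lipschitz agents with full-state diffusive coupling and one pinned node, non-negativity and saturation impose the limits (6) on every controller. A model-free controller attains both limits asymptotically on rapidly mixing digraphs. For small initial errors, the remaining obstruction is described exactly by hidden patterns when the agents may be non-identical and have large dimension. On random regular graphs, the two effects combine into the order $\beta(\log N+\varepsilon N)$.

Three questions are not settled here: the small-error threshold for identical agents, the leading constant when $\varepsilon N$ is comparable to $\log N$, and coupling through only part of the state.
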